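# SUPERLINEAR CONVERGENCE OF THE KUHN-TUCKER RESIDUAL FOR C^∞ CONSTRAINED OPTIMIZATION PROBLEMS UNDER A LOCAL MINTY CONDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An algorithm is described which drives the Kuhn-Tucker residual of a nonlinear program with $C^\infty$ data to zero R-superlinearly, every evaluation of the functions and their gradients being counted. The only other assumption is that the augmented Lagrangian satisfies Minty's inequality near one Kuhn-Tucker pair. This holds under second order sufficiency, and for every convex program having a Kuhn-Tucker pair. No constraint qualification, strict complementarity, growth condition, error bound or analyticity is required. In this generality no deterministic algorithm can guarantee a prescribed superlinear rate, superlinear convergence with only finitely many derivatives, or superlinear convergence of the points themselves. The results are asymptotic, in fixed dimension, and the algorithm is not intended to be practical.

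## 1. INTRODUCTION

Mayne and Polak [1] showed that an algorithm using only first derivatives can solve constrained optimization problems with both global and superlinear convergence. Their main theorem assumes three continuous derivatives, linearly independent constraint gradients, bounded iterates, and second order sufficiency with strict complementarity at every Kuhn-Tucker point. They remark that the superlinear rate is lost when the reduced Hessian is not positive definite.

These hypotheses have since been weakened considerably. Bonnans [2] removed strict complementarity. The stabilized method of Wright [3] converges superlinearly under second order sufficiency alone [4], and has been globalized [5]. Anitescu [6] requires quadratic growth and the Mangasarian-Fromovitz condition. Non-isolated and more degenerate solutions have been treated under error bounds or growth conditions of higher order [7,8,9]. In all these results the distance to the solution set is bounded by a power of a residual or of an optimality gap.

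When no such bound is available, the best rate known to us is linear. It is attained for convex programs by the centre of gravity method [10,11], and is optimal in the worst case over Lipschitz convex functions [12]. Anagnostides, Farina, Sandholm and Zhang [13] extended linear convergence to variational inequalities satisfying the Minty condition.

We show that, for $C^\infty$ data, superlinear convergence of the residual requires no bound of this kind. Second order sufficiency is replaced by a local Minty condition, which involves no positive modulus. The solution may be infinitely flat, and neither it nor its multiplier need be isolated. As far as we know, the result is new even for unconstrained convex minimization in several variables. Three difficulties arise.

The first is to obtain valid cuts for a nonconvex problem from inexact data. We apply an extragradient cut to the augmented Lagrangian. The cut is of the type used by Solodov and Svaiter [14], and was combined with the ellipsoid method in [13].

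The second is the main one. Interpolation determines a smooth function very accurately on a small set, but cuts may make the localization set thin without making it small. We therefore project out thin directions as they appear, and dispose of a whole fibre of the projection with one interpolation model. Setting thin directions aside is a device of Lee and Valiant [15] and of Lobel, Paes Leme and Vladu [16], the latter also using the projected volume. What is new is its combination with models of increasing degree, arranged so that the more expensive models are needed correspondingly less often.

The last difficulty is that neither the region where the Minty condition holds nor the sizes of the derivatives are known. We use the familiar remedy of sharing time among guesses. This costs a constant factor, which does not affect superlinear convergence.

Compared with [1], we assume more smoothness, and we obtain an R-rate for the residual and not for the points. We prove that neither the extra smoothness nor the loss of the rate for the points can be avoided. One version of our algorithm runs that of [1] unchanged as a component, so the conclusions of [1] remain available under its hypotheses.

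The main algorithm is stated in §2 and its sub-algorithm is analysed in §3. Global convergence is established in §4. The rate of convergence and its limits are the subject of §5.

## 2. THE ALGORITHM

Consider the program

$$\min\{f(x)\mid g(x)\le 0,\ h(x)=0\},\tag{2.1}$$

where $f:R^n\to R$, $g:R^n\to R^m$ and $h:R^n\to R^{m_e}$. Except in Theorem 3(b), we assume:

**H1:** $f$, $g$ and $h$ are infinitely differentiable.

An *evaluation* is the computation of these functions and their first derivatives at one point. Arithmetic is exact and norms are Euclidean.

Put $c=(g,h)$, $K=R^m_-\times\{0\}$ and $Y=R^m_+\times R^{m_e}$, and let $\Pi$ be the projection onto $Y$. Let $L(x,y)=f(x)+\langle y,c(x)\rangle$. We write $z=(x,y)\in R^d$, where $d=n+m+m_e$. For $y\in Y$ the *residual* is

$$\sigma(x,y)=\|\nabla_xL(x,y)\|+\operatorname{dist}(c(x),K)+|\langle y,c(x)\rangle|.\tag{2.2}$$

It vanishes exactly at the Kuhn-Tucker pairs.

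For $r>0$ and any $z\in R^d$, define

$$y^+=\Pi(y+rc(x)),\qquad u=(y^+-y)/r,\qquad F_r(z)=\big(\nabla_xL(x,y^+),\,-u\big).\tag{2.3}$$

Thus $F_r=(\nabla_xL_r,-\nabla_yL_r)$, where $L_r(x,y)=f(x)+(\|y^+\|^2-\|y\|^2)/2r$ is the augmented Lagrangian. The map $F_r$ vanishes at Kuhn-Tucker pairs. Since $K$ and $Y$ are polar cones,

$$y^+\in Y,\qquad c(x)-u\in K,\qquad \langle y^+,c(x)-u\rangle=0.\tag{2.4}$$

Conversely, every triple $(x,y^+,u)$ satisfying (2.4) arises from the point $z=(x,y^+-ru)$. It follows from (2.4) that

$$\sigma(x,y^+)\le(2+\|y^+\|)\,\|F_r(z)\|.\tag{2.5}$$

We call a Kuhn-Tucker pair $\hat z=(\hat x,\hat y)$ a *Minty pair* if, for some $r>0$,

$$\langle F_r(z),z-\hat z\rangle\ge0\tag{2.6}$$

for all $z$ in a neighbourhood of $\hat z$.

**Proposition 1**

Let $\hat z$ be a Kuhn-Tucker pair.

(i) If (2.6) holds near $\hat z$ for some $r$, then it holds near $\hat z$ for each larger $r$.

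(ii) If $f$ and the $g^j$ are convex and $h$ is affine, then (2.6) holds for all $z$ and all $r>0$.

(iii) If the second order sufficiency condition holds at $\hat z$, then $\hat z$ is a Minty pair. This condition is that $\xi^TL_{xx}(\hat z)\xi>0$ for every $\xi\ne0$ satisfying

$$h_x(\hat x)\xi=0,\qquad g^j_x(\hat x)\xi=0\ \text{ if }\hat y^j>0,\qquad g^j_x(\hat x)\xi\le0\ \text{ if }\hat y^j=g^j(\hat x)=0.\tag{2.7}$$

**Proof**

Put $\xi=x-\hat x$. Since $y=y^+-ru$,

$$\langle F_r(z),z-\hat z\rangle=\langle\nabla_xL(x,y^+),\xi\rangle-\langle y^+-\hat y,u\rangle+r\|u\|^2.\tag{2.8}$$

(i) Let $r'>r$, and let $(x,y^+,u)$ be the triple obtained from $z'$ with parameter $r'$. It tends to $(\hat x,\hat y,0)$ as $z'\to\hat z$. The point $z=(x,y^+-ru)$ therefore tends to $\hat z$, and it gives the same triple with parameter $r$. The right side of (2.8) does not decrease when $r$ is replaced by $r'$.

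(ii) We have $L(\hat x,y^+)\le L(\hat x,\hat y)\le L(x,\hat y)$. By convexity and (2.4),

$$\langle\nabla_xL(x,y^+),\xi\rangle\ge L(x,y^+)-L(\hat x,y^+)\ge\langle y^+-\hat y,c(x)\rangle\ge\langle y^+-\hat y,u\rangle.$$

Now use (2.8).

(iii) Let $W=L_{xx}(\hat z)$, and let $V(\xi)$ be the norm of the vector of violations of (2.7). By compactness of the unit sphere there are $\kappa,\beta>0$ such that

$$\xi^TW\xi+\beta V(\xi)^2\ge\kappa\|\xi\|^2\quad\text{for all }\xi.$$

Take $r=2\beta$ and let $z\to\hat z$, so that $y^+\to\hat y$. By (2.4), eventually $c^j(x)=u^j$ for the equalities and for the inequalities with $\hat y^j>0$, while $c^j(x)\le u^j$ for the others. Hence $V(\xi)\le\|u\|+O(\|\xi\|^2)$. Taylor's formula gives

$$\langle\nabla_xL(x,y^+),\xi\rangle=\xi^TW\xi+\langle y^+-\hat y,c(x)-c(\hat x)\rangle+o(1)\|\xi\|^2.$$

Also, by (2.4),

$$\langle y^+-\hat y,\,c(x)-u-c(\hat x)\rangle=-\langle y^+,c(\hat x)\rangle-\langle\hat y,c(x)-u\rangle\ge0.$$

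Thus (2.8) is at least $\xi^TW\xi+2\beta\|u\|^2+o(1)\|\xi\|^2\ge(\kappa+o(1))\|\xi\|^2$. □

There are other sources of Minty pairs. If $L_r(\cdot,y)$ is convex on a fixed neighbourhood of $\hat x$ for all $y$ near $\hat y$, then $F_r$ is locally monotone, because $L_r$ is concave in $y$. This covers Rockafellar's variational sufficiency [17]. In the absence of constraints, (2.6) says only that $f$ does not decrease along short rays from $\hat x$.

For a concrete example, let $\varphi(t)=\exp(-1/t^2)$, with $\varphi(0)=0$, and consider

$$\min\{\varphi(x_1)+x_2-x_2^2\mid -x_2\le0,\ x_2^2-x_2\le0\}.$$

The problem separates, and $t\varphi'(t)\ge0$. Part (iii), applied to the problem in $x_2$, shows that $\hat x=0$, $\hat y=(\frac12,\frac12)$ is a Minty pair. Here the objective is nonconvex, the active gradients are dependent, and no power of $\sigma$ bounds the distance to the Kuhn-Tucker set. Newton's method reduces $|\varphi'|$ only linearly.

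A *region* is a pair $(Z,r)$, where $Z\subset R^d$ is a closed cube and $r>0$. It is *admissible* if $Z$ contains a Kuhn-Tucker pair $\hat z$ such that (2.6) holds on a neighbourhood of $Z$.

In §3 we construct a sub-algorithm $\mathrm{CUT}(Z,r,s,b)$. It uses at most a constant times $b$ evaluations, and on an admissible region it attains a residual of order $2^{-sb}$ once $b$ is large. The essential point is that the constant does not depend on $s$. The main algorithm applies CUT to a list of regions; three lists are given in §4.

**Main Algorithm**

Data: $x_0\in R^n$, and a rule generating regions $(Z_j,r_j)$, $j=1,2,\dots$

Step 0: Set $z_0=(x_0,0)$, compute $\sigma(z_0)$, and set $\nu=1$.

Step 1: If the rule needs evaluations, continue it for $2^\nu$ of them.

Step 2: For all integers $j,q\ge1$ with $j+q\le\nu$, put

$$s=4^q,\qquad b=2^{\nu-j-q}.$$

Call $\mathrm{CUT}(Z_j,r_j,s,b)$ if region $j$ is available and (3.2) below holds.

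Step 3: Let $z_\nu=(x_\nu,y_\nu)$ have the least residual among $z_{\nu-1}$ and the pairs returned in Step 2. Set $\nu=\nu+1$ and go to Step 1. □

Let $N_\nu$ denote the total number of evaluations made up to the computation of $z_\nu$.

## 3. CUTTING PLANE SUB-ALGORITHM

Let $R$ be the half-side of $Z$, and let $s,b$ be positive integers. Define

$$\varepsilon=2^{-sb},\qquad p_0=2,\qquad p_{l+1}=4s\,p_l^{\,n}\quad(0\le l<n).\tag{3.1}$$

We require

$$b\ge p_n^{\,n+1}.\tag{3.2}$$

The widths at which a direction is declared thin, and the sizes of the models, are

$$w_0=0,\qquad w_l=R\,\varepsilon^{4/p_l}\quad(1\le l\le n),\qquad \Delta_l=nw_l+2\varepsilon^2.$$

The $w_l$ increase with $l$, and

$$R/w_{l+1}=2^{\,b/p_l^n},\qquad \Delta_l\le(nR+2)\,\varepsilon^{4/p_l}.\tag{3.3}$$

Let $\Phi=(\nabla f,c,c_x)$. By (2.3), $F_r(x,y)=\Psi(\Phi(x),y)$ for a known, locally Lipschitz map $\Psi$.

To form a *model of level $l$ at $x^\circ$*, take the cube in $R^n$ with centre $x^\circ$ and half-side $\Delta_l$. Evaluate $\Phi$ on the uniform grid in this cube with $p_l$ points per axis, endpoints included. Let $\tilde\Phi$ be the interpolating polynomial of degree less than $p_l$ in each variable, and set $\tilde F(x,y)=\Psi(\tilde\Phi(x),y)$. This costs $p_l^n$ evaluations.

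The sub-algorithm maintains a polytope $P\subset R^d$ and orthonormal vectors $v_1,\dots,v_l\in R^n$. Let $E_l$ be their orthogonal complement in $R^n$, and let $\pi_l(x,y)$ be the orthogonal projection of $x$ onto $E_l$.

**Sub-algorithm CUT$(Z,r,s,b)$**

Step 0: Set $P=Z$ and $l=0$.

Step 1: If $P$ is empty, stop without output. Otherwise, as long as $l<n$ and $\pi_l(P)$ has width at most $w_{l+1}$ in some unit direction $v\in E_l$, set $v_{l+1}=v$ and $l=l+1$.

Step 2: Let $\omega$ be the centroid of $\pi_l(P)$ in $E_l$, with $\omega=0$ if $l=n$. Choose a point $(x^\circ,y^\circ)$ in the fibre $S=P\cap\pi_l^{-1}(\omega)$. Form a model $\tilde F$ of level $l$ at $x^\circ$.

Step 3: Let $z=(x,y)$ be the centroid of $S^+=S+[-\delta,\delta]^d$, where $\delta=\varepsilon^3/(2d)$. Put $a=\tilde F(z)$. If $\|a\|\le\varepsilon$, make one evaluation at $x$, return $(x,y^+)$ and its residual, and stop.

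Step 4: Put $z'=z-\varepsilon^2a/\|a\|$ and $a'=\tilde F(z')$. If $a'=0$, stop without output. Otherwise intersect both $P$ and $S$ with the half-space

$$\{\zeta\mid\langle a',\zeta-z\rangle\le-\varepsilon^3\|a'\|\}.\tag{3.4}$$

Go to Step 1 if $S$ is now empty, and to Step 3 if it is not. □

The cuts in Step 4 use only the model, and so cost no evaluations.

We need two classical facts about a convex body in $R^k$.

- Every closed half-space containing its centroid contains at least the fraction $1/e$ of its volume (Grünbaum [18]). Hence a convex subset missing the centroid has at most $2/3$ of the volume.
- It contains an ellipsoid whose $k$-fold dilation about its centre contains the body (John [19]). Hence, if every width exceeds $w$, the body contains a ball of radius $w/(2k)$.

**Proposition 2**

For every region, admissible or not, CUT stops. It makes at most $C_nb$ evaluations, where $C_n$ depends only on $n$.

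**Proof**

After the cut (3.4), every point $\zeta$ of the new $S^+$ satisfies $\langle a',\zeta-z\rangle\le-\varepsilon^3\|a'\|/2$. The new $S^+$ therefore misses the centroid of the old one, and has at most $2/3$ of its volume. While $S$ is nonempty, this volume lies between $(2\delta)^d$ and $(2R+2\delta)^d$. So each visit to Step 2 is followed by at most $1+3d\ln(1+R/\delta)$ cuts.

Suppose Step 2 is visited $T\ge1$ times at a level $l<n$, and put $k=n-l$. When a fibre has been emptied, $\pi_l(P)$ no longer contains $\omega$, so its $k$-dimensional volume has been multiplied by at most $2/3$. At the first visit $\pi_l(P)$ lies in a ball of radius $R\sqrt n$. At the last it contains a ball of radius $w_{l+1}/(2n)$, because of Step 1. Therefore

$$(2/3)^{T-1}(R\sqrt n)^k\ge\big(w_{l+1}/(2n)\big)^k.$$

By (3.3),

$$T\le1+3n\ln(2n^{3/2})+3nb/p_l^n.$$

Each visit costs $p_l^n$ evaluations, and $p_l^n\le b$ by (3.2). The cost of level $l$ is thus at most $(1+3n\ln(2n^{3/2})+3n)\,b$.

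At level $n$ we have $S=P$. There is then at most one visit, costing $p_n^n\le b$. Finally, Step 3 makes at most one evaluation in all. □

All the model cubes lie in a compact set $X\subset R^n$ depending only on $Z$, since $\Delta_l\le nR+2$. Let $A_p$ be the maximum over $X$ of the absolute values of the partial derivatives of order $p$ of the components of $\Phi$. Put $B=2^nn(nR+2)$.

**Proposition 3**

The points $z,z'$ in Steps 3 and 4 lie within $2\varepsilon^2$ of $Z$, and their $x$-components lie in the cube of the current model. On that cube, each component of $\tilde\Phi-\Phi$ is at most $A_{p_l}B^{p_l}\varepsilon^4$ in absolute value.

**Proof**

If $(x,y)\in S$, then $x-x^\circ$ lies in the span of $v_1,\dots,v_l$. Since $P$ only shrinks, $|\langle v_i,x-x^\circ\rangle|\le w_i\le w_l$ for $i\le l$. Hence $\|x-x^\circ\|\le nw_l$. The point $z$ is within $\varepsilon^3/2$ of $S$, and $\|z'-z\|=\varepsilon^2$. This proves the first assertion.

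Write $p=p_l$. On the cube, a component of $\Phi$ differs from its Taylor polynomial of degree $p-1$ at $x^\circ$ by at most $A_p(n\Delta_l)^p$. Interpolation reproduces this polynomial.

For $p$ equally spaced nodes in an interval, the Lagrange basis polynomials are bounded there by $\binom{p-1}{i}$, $0\le i<p$. The tensor interpolation operator therefore has norm at most $2^{n(p-1)}$ in the supremum norm. By (3.3), the interpolation error is at most

$$(1+2^{n(p-1)})\,A_p\,(n\Delta_l)^p\le A_pB^p\varepsilon^4.\qquad\square$$

**Proposition 4**

Let $(Z,r)$ be admissible. There exist $\varepsilon_0>0$ and $C<\infty$, independent of $s$ and $b$, such that CUT returns a pair with residual at most $C\varepsilon$ whenever

$$\varepsilon\le\varepsilon_0\qquad\text{and}\qquad\max_{0\le l\le n}A_{p_l}B^{p_l}\le\varepsilon^{-1/2}.\tag{3.5}$$

**Proof**

Let $\hat z\in Z$ be as in the definition of admissibility, and let $Z'$ be a compact convex neighbourhood of $Z$ on which (2.6) holds. For small $\varepsilon_0$, all the points $z,z'$ lie in $Z'$.

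By Proposition 3 and (3.5), the components of $\tilde\Phi-\Phi$ at these points are at most $\varepsilon^{7/2}$ in absolute value. Since $\Psi$ and $\Phi$ are locally Lipschitz, there is a constant $M$, independent of $s$ and $b$, such that $F_r$ is $M$-Lipschitz on $Z'$ and

$$\|\tilde F-F_r\|\le M\varepsilon^{7/2}\quad\text{at }z\text{ and }z'.$$

In Step 4 we have $\|a\|>\varepsilon$. For small $\varepsilon_0$ it follows that

$$\|a'-a\|\le M\varepsilon^2+2M\varepsilon^{7/2}\le\|a\|/2.$$

Hence $a'\ne0$, $\|a'\|\le\frac32\|a\|$, and

$$\langle a',z-z'\rangle=\varepsilon^2\langle a',a\rangle/\|a\|\ge\varepsilon^2\|a\|/2.$$

Applying (2.6) at $z'$, and reducing $\varepsilon_0$ if necessary, we also obtain

$$\langle a',z'-\hat z\rangle\ge-M\varepsilon^{7/2}\operatorname{diam}Z'\ge-\varepsilon^2\|a\|/4.$$

If $\varepsilon_0\le1/6$, the sum of these inequalities gives

$$\langle a',z-\hat z\rangle\ge\varepsilon^2\|a\|/4\ge\varepsilon^3\|a'\|.$$

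Thus $\hat z$ lies in every half-space (3.4), and $P$ never becomes empty.

By Proposition 2, CUT must therefore stop in Step 3. There $\|F_r(z)\|\le(1+M)\varepsilon$. Since $y^+$ is bounded for $z\in Z'$, the result follows from (2.5). □

## 4. GLOBAL CONVERGENCE

It remains to ensure that the list contains an admissible region. We give three lists, each with the assumption it requires.

**Case A (regions supplied by a descent method).** Let $\{\bar x_i\}$ be an infinite sequence generated by the main algorithm of [1]. Assume hypothesis H2 of [1]: at each $x$, the gradients of those constraints for which $g^j(x)$ or $|h^j(x)|$ equals

$$\psi(x)=\max\{0,\ \max_jg^j(x),\ \max_j|h^j(x)|\}$$

are linearly independent. The least squares multiplier estimate $\bar y(x)$ of [1, (2.28)] is then continuous, and equals the multiplier at every Kuhn-Tucker point [1, Proposition 4].

Assume also that some accumulation point of $\{\bar x_i\}$ is the $x$-component of a Minty pair. Enumerate the triples $(i,k,r)$ of positive integers. The corresponding region has centre $(\bar x_i,\bar y(\bar x_i))$, half-side $1/k$ and parameter $r$. It becomes available when its centre has been computed.

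If $\{\bar x_i\}$ is bounded, its accumulation points are Kuhn-Tucker points [1, Theorem 2]. By Proposition 1(iii), Case A therefore includes every $C^\infty$ problem covered by the main theorem of [1].

**Case B (convex programs).** Assume that $f$ and the $g^j$ are convex, $h$ is affine, and a Kuhn-Tucker pair exists. Take $Z_j=[-j,j]^d$ and $r_j=1$.

**Case C (general programs).** Assume only that a Minty pair exists. Enumerate all regions with rational centre, rational half-side and integer parameter.

**Proposition 5**

In each of Cases A, B and C, an admissible region is available for all large $\nu$.

**Proof**

In Case B, every $Z_j$ containing a Kuhn-Tucker pair gives an admissible region, by Proposition 1(ii).

In the other cases, let $\hat z$ be the Minty pair. By Proposition 1(i), (2.6) holds on an open neighbourhood $U$ of $\hat z$ for some integer $r$. Choose $k$ so that the cube of half-side $2/k$ about $\hat z$ lies in $U$. Any cube of half-side $1/k$ whose centre is within $1/k$ of $\hat z$ contains $\hat z$ and lies in $U$. Such a centre occurs in Case C by density, and in Case A by continuity of $\bar y$. □

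**Theorem 1**

There is a constant $C_n'$, depending only on $n$, such that

$$N_{\nu+1}\le C_n'\,2^\nu\quad\text{for all }\nu.\tag{4.1}$$

Under H1, in each of Cases A, B and C, $\sigma(z_\nu)\to0$, and every accumulation point of $\{z_\nu\}$ is a Kuhn-Tucker pair.

**Proof**

By Proposition 2, iteration $\nu$ makes at most

$$2^\nu+C_n\sum_{j,q\ge1}2^{\nu-j-q}=(1+C_n)2^\nu$$

evaluations. Summation gives (4.1).

Let region $j$ be admissible and take $q=1$. The numbers $p_l$ are then fixed, while $b\to\infty$ and $\varepsilon\to0$ as $\nu\to\infty$. Thus (3.2) and (3.5) eventually hold, and $\sigma(z_\nu)\to0$ by Proposition 4. The last assertion follows because $\sigma$ is continuous and $Y$ is closed. □

## 5. RATE OF CONVERGENCE

The iterations become longer as $\nu$ grows, so the rate must be measured against evaluations. The pair $z_\nu$ is held until $N_{\nu+1}$ evaluations have been made. We therefore say that errors $e_\nu\ge0$ tend to zero *superlinearly per evaluation* if

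$$e_\nu^{\,1/N_{\nu+1}}\to0.$$

In that case, for every $\beta\in(0,1)$, the error of the pair held after $N$ evaluations is eventually less than $\beta^N$. By (4.1), it suffices that $e_\nu^{\,1/2^\nu}\to0$.

A function is of *Gevrey class* if, on each compact set, its partial derivatives of every order $p$ are bounded by $A^{p+1}(p!)^\alpha$, for some constants $A$ and $\alpha$. Analytic functions and the flat function $\varphi$ of §2 are examples. Our main result follows.

**Theorem 2**

Let H1 hold, and let the assumption and the list be those of Case A, B or C.

(i) $\sigma(z_\nu)\to0$ superlinearly per evaluation.

(ii) If $f$, $g$ and $h$ are of Gevrey class, there is a $\kappa>0$ such that, for all large $\nu$,

$$\sigma(z_\nu)\le\exp\big(-\kappa N_{\nu+1}^{\,1+1/(3D)}\big),\qquad D=(n+1)^{n+1}.$$

(iii) In Case B, $|f(x_\nu)-f^*|+\operatorname{dist}(c(x_\nu),K)\to0$ superlinearly per evaluation, where $f^*$ is the optimal value.

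**Proof**

Fix the index $j$ of an admissible region. The call with indices $j,q$ in iteration $\nu$ has

$$\log_2(1/\varepsilon)=sb=2^{\nu-j+q}.\tag{5.1}$$

(i) Fix $q$. The numbers $p_l$ and $A_{p_l}$ are finite and independent of $\nu$, so (3.2) and (3.5) hold for all large $\nu$. Proposition 4 and (5.1) give

$$\limsup_{\nu\to\infty}\ \sigma(z_\nu)^{1/2^\nu}\le2^{-2^{q-j}}.$$

The left side does not depend on $q$. Letting $q\to\infty$ shows that it is zero.

(ii) Induction in (3.1) gives $p_l\le(4s)^{(n+1)^l}$. Hence $p_n^{n+1}\le2^{2(q+1)D}$. Take $q=\lfloor\nu/(3D)\rfloor$. Since $D\ge4$,

$$\nu-j-q-2(q+1)D\to\infty.$$

So (3.2) holds for large $\nu$, and $b\to\infty$.

The Gevrey bounds give $A_pB^p\le\exp(C'p\ln p)$ for all $p\ge2$ and some $C'$. By (3.2), $p_l\le\sqrt b$. The maximum in (3.5) is therefore at most $\exp(C'\sqrt b\,\ln b)$, whereas $\varepsilon^{-1/2}\ge2^{b/2}$. Thus (3.5) holds for large $\nu$, and $\sigma(z_\nu)\le C\varepsilon$. By (5.1),

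$$\log_2(1/\varepsilon)\ge2^{-j-1}(2^\nu)^{1+1/(3D)}.$$

The assertion now follows from (4.1).

(iii) Let $(\hat x,\hat y)$ be a Kuhn-Tucker pair. For $y\in Y$, convexity gives

$$f(x)+\langle y,c(x)\rangle\le L(\hat x,y)+\langle\nabla_xL(x,y),x-\hat x\rangle,$$

and $L(\hat x,y)\le f^*$. Also

$$f^*\le L(x,\hat y)\le f(x)+\|\hat y\|\operatorname{dist}(c(x),K).$$

Consequently

$$|f(x)-f^*|\le(1+\|\hat y\|+\|x-\hat x\|)\,\sigma(x,y).$$

Only the regions with index at most $\nu$ have been used by iteration $\nu$, so $\|x_\nu\|=O(\nu)$. The error in (iii) is thus $O(\nu\,\sigma(z_\nu))$. Its $2^\nu$-th root tends to zero, by the proof of (i). □

If the distance from $z_\nu$ to the Kuhn-Tucker set is bounded by a constant times a positive power of $\sigma(z_\nu)$, then that distance also converges superlinearly per evaluation.

The next theorem shows what cannot be improved. It concerns any deterministic algorithm which chooses each evaluation point from the results of the preceding evaluations. An algorithm which stops is regarded as repeating its last point. Reporting an unevaluated point after each evaluation gives no advantage, since evaluating those points as well at most doubles the count.

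**Theorem 3**

Let $n=1$, fix a deterministic algorithm, and let $x^{(N)}$ denote its $N$-th evaluation point.

(a) Let $e_N>0$ satisfy $e_N^{1/N}\to0$. There is an unconstrained problem, with a strictly convex $C^\infty$ objective and a minimizer $\hat x$, such that for all $N\ge1$

$$|f'(x^{(N)})|\ge e_N,\qquad f(x^{(N)})-f(\hat x)\ge e_N,\qquad|x^{(N)}-\hat x|\ge4^{-N}.$$

(b) For each integer $p\ge2$ there is an unconstrained problem, with a strictly convex $C^p$ objective having a minimizer, such that $|f'(x^{(N)})|\ge4^{-(p+2)N}$ for all $N\ge1$.

(c) There is a $C^\infty$ problem with one inequality constraint, whose unique solution is its only Kuhn-Tucker point, such that $\sigma(x^{(N)},y)\ge\exp(-2\sqrt N)$ for all $N\ge1$ and all $y\ge0$. □

The proof is given in the appendix. Part (a) shows that no particular superlinear rate can be substituted in Theorem 2(i), and that the residual cannot be replaced by the distance to the solution. The latter assertion is the analogue for minimization of a result of Sikorski and Trojan [20] on zeros of $C^\infty$ functions. Part (b) shows that no finite smoothness can replace H1. Part (c) shows that the Minty condition cannot simply be deleted from Case C.

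## 6. CONCLUSION

For $C^\infty$ programs possessing a Minty pair, a residual of size $\epsilon$ can be attained with $o(\log(1/\epsilon))$ evaluations. The class includes problems satisfying second order sufficiency, with or without a constraint qualification, and all convex programs with a Kuhn-Tucker pair. Superlinear convergence of the residual therefore does not depend on an error bound. By Theorem 3, no single smaller order of growth can replace $o(\log(1/\epsilon))$ over this class.

The result has several limitations. We have not shown that $\{z_\nu\}$ converges to a single pair, and in the nonconvex case its accumulation points are only shown to be Kuhn-Tucker pairs. The interpolation degrees grow very rapidly with $n$. Time sharing costs a factor of order $2^j$, where $j$ is the index of the first admissible region, and in Case C this amounts to an exhaustive search. For a fixed region, a call of CUT makes only $O(\log^2(1/\varepsilon))$ cuts, but centroids and widths are expensive to compute unless the dimension is small.

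Two questions remain open here. One is the best exponent in Theorem 2(ii). The other is whether a method with practical subproblems can attain the rate of Theorem 2(i).

## APPENDIX

**Proof of Theorem 3**

(a) and (b). Fix convex $C^\infty$ functions $G_0,G_1$ on $R$, with $G_1$ strictly convex, such that both equal $t^2/2$ for $|t|\ge1$ and

$$G_0'(t)=0,\qquad G_1'(t)=(t-\tfrac12)/4\qquad\text{for }t\in[\tfrac14,\tfrac34].$$

To obtain them, extend the prescribed derivatives smoothly and monotonically, with integral $-1/8$ over $[-1,\frac14]$ and integral $1/8$ over $[\frac34,1]$. This is possible because the required mean values, $-1/10$ and $1/2$, lie strictly between the respective endpoint values.

Let $\{\eta_k\}_{k\ge0}$ be positive and nonincreasing, and put $\ell_k=4^{-k}$. We construct strictly convex $C^\infty$ functions $f_k$ and nested intervals $I_k=[m_k-\ell_k,\,m_k+\ell_k]$ such that

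$$f_k'(x)=\eta_k\ell_k(x-m_k)\quad\text{on }I_k,$$

and such that $x^{(1)},\dots,x^{(k)}$ lie outside $I_k$. Begin with $m_0=0$ and $f_0(x)=\eta_0x^2/2$.

Suppose the first $k$ evaluations have been answered consistently with $f_k$. They determine $x^{(k+1)}$. Choose $\tau=\pm1$ with $\tau(x^{(k+1)}-m_k)\le0$. Put $t=\tau(x-m_k)/\ell_k$ and $\theta=\eta_{k+1}/\eta_k\in(0,1]$, and define

$$f_{k+1}(x)=f_k(x)+\eta_k\ell_k^3\big[(1-\theta)G_0(t)+\theta G_1(t)-t^2/2\big],\qquad m_{k+1}=m_k+\tau\ell_k/2.$$

The added term vanishes outside $I_k$, so the earlier answers are unchanged. The function $f_{k+1}$ is strictly convex and has the required derivative on $I_{k+1}$, which corresponds to $t\in[\frac14,\frac34]$. The point $x^{(k+1)}$ is at distance at least $\ell_{k+1}$ from $I_{k+1}$. We answer this evaluation using $f_{k+1}$.

The $i$-th derivative of the added term is $O(\eta_k\ell_k^{3-i})$. Hence $f_k$ converges to a $C^p$ function $f$ whenever $\sum_k\eta_k\ell_k^{3-p}<\infty$. The limit is convex and agrees with $f_k$ outside $I_k$. It is therefore consistent with all the answers. It is also strictly convex, since every nontrivial interval contains a subinterval outside some $I_k$. Its minimizer $\hat x$ is the common point of the $I_k$.

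Outside $I_N$ we have $|f'|\ge\eta_N\ell_N^2$, and $x^{(N)}$ is at distance at least $\ell_N$ from $I_N$. Thus

$$|f'(x^{(N)})|\ge16^{-N}\eta_N,\qquad f(x^{(N)})-f(\hat x)\ge64^{-N}\eta_N,\qquad|x^{(N)}-\hat x|\ge4^{-N}.$$

For (a), take $\eta_k=\sup\{64^Ne_N\mid N\ge\max(k,1)\}$. Then $\eta_k^{1/k}\to0$, so the series converges for every $p$. For (b), take $\eta_k=4^{-pk}$.

(c) Let $f=0$ and $\kappa_k=\exp(-2^k)$. We construct $C^\infty$ functions $g_k\ge\kappa_k$ which equal $\kappa_k$ on nested closed intervals $J_k$. Begin with $g_0\equiv\kappa_0$ and $J_0=[0,1]$.

Answer the evaluations numbered $4^{k-1}<N\le4^k$ using $g_k$. After these, $J_k$ contains an open interval $J$ of length $|J_k|/(4^k+1)$ containing no evaluated point. Let $J_{k+1}$ be its closed middle third, and set

$$g_{k+1}=g_k-(\kappa_k-\kappa_{k+1})\chi_k.$$

Here $\chi_k$ is a rescaled copy of a fixed smooth function, has values in $[0,1]$, is supported in $J$, and equals $1$ on $J_{k+1}$.

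Since $1/|J_k|=\exp(O(k^2))$, the added terms are summable together with their derivatives of every order. The limit $g$ is therefore $C^\infty$. It agrees with $g_k$ outside $J_k$, is consistent with all the answers, and is positive except at the common point of the $J_k$, where it vanishes. That point is the only feasible one, and it is a Kuhn-Tucker point with multiplier zero. Finally, for $4^{k-1}<N\le4^k$,

$$\sigma(x^{(N)},y)\ge g(x^{(N)})\ge\exp(-2^k)\ge\exp(-2\sqrt N).\qquad\square$$
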